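# On Exact $L_1$ and $L_q$ Minimax Constants in Non-parametric Regression with Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the estimation of a periodic regression function of $d$ variables which is observed in Gaussian white noise and lies in a Sobolev ball of mixed smoothness $p>0$. Wand (1990) found that $L_1$-optimal and $L_2$-optimal kernel estimators nearly coincide. We show that, for $d\ge2$, a non-linear estimator can be exactly optimal in both senses. For $1\le q<4p+2$ the minimax value of $E\int|\hat m-m|^q$ is asymptotic to $E|Z|^q\rho^q$, where $Z$ is standard normal and $\rho^2$ is Pinsker's minimax squared error. A single estimator, using only the noise level, attains this value for all such $p$ and $q$ and all radii. It is also asymptotically minimax for every continuous non-decreasing integrated loss bounded by such a power at infinity. The same is true on a regular grid with normal errors if $p>d/2$. The $L_1$ constant $(2/\pi)^{1/2}$ cannot be attained with a non-random kernel, and for $d=1$ it cannot be attained by any estimator.

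*Key words:* adaptive estimation, hyperbolic cross, mean absolute error, minimax risk, non-parametric regression, Pinsker's constant.

## 1. Introduction

Suppose that we observe
$$dY(t)=m(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1]^d, \tag{1.1}$$
where $W$ is a Brownian sheet, the known noise level $\varepsilon$ tends to zero, and $m$ is an unknown real periodic function with Fourier coefficients $m_k$. This is the continuous form of fixed design regression with $n$ observations, error variance $\sigma^2$ and $\varepsilon=\sigma n^{-1/2}$. We assume that $m$ belongs to
$$\mathcal M(p,L)=\Big\{m:\ \|m\|_*^2\equiv\sum_{k\in\mathbb Z^d}z_k^{2p}|m_k|^2\le L^2\Big\},\qquad z_k=\prod_{a=1}^d(1+|2\pi k_a|^{2p})^{1/(2p)},$$
for some $p,L>0$. For $d=1$ this is an ordinary Sobolev ball. For $d\ge2$ it is a ball in the tensor product, or mixed smoothness, space used in smoothing spline analysis of variance (Lin, 2000).

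The exact theory for integrated mean squared error is due to Pinsker (1980); see Ingster & Suslina (2007) for tensor product spaces. Put $\lambda_k(x)=\{1-(z_k/x)^p\}_+$ and define $\kappa$ and $\rho$ by
$$\varepsilon^2\kappa^{2p}\sum_k\lambda_k(\kappa)\{1-\lambda_k(\kappa)\}=L^2,\qquad \rho^2=\varepsilon^2\sum_k\lambda_k(\kappa).$$
The minimax squared error is asymptotic to $\rho^2$, and is attained by the kernel estimator with multipliers $\lambda_k(\kappa)$.

The count $N(x)=\#\{k:z_k\le x\}$ is asymptotic to $x(\log x)^{d-1}/\{\pi^d(d-1)!\}$, locally uniformly in $p$. This is the classical count of lattice points in a hyperbolic cross, since points with a bounded coordinate are negligible (see Kühn *et al.*, 2015). Partial summation gives, locally uniformly in $v>0$,
$$\varepsilon^2\sum_k\lambda_k(v\kappa)\sim v\rho^2,\qquad \varepsilon^2\sum_k\lambda_k(v\kappa)^2\sim\frac{2pv\rho^2}{2p+1},\qquad L^2\kappa^{-2p}\sim\frac{\rho^2}{2p+1}. \tag{1.2}$$
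It also gives $\rho^2\sim p\varepsilon^2N(\kappa)/(p+1)$, and hence
$$\rho^2\sim\{(2p+1)L^2\}^{1/(2p+1)}\left[\frac{p\,\varepsilon^2}{(p+1)\pi^d(d-1)!}\Big\{\frac{2\log(1/\varepsilon)}{2p+1}\Big\}^{d-1}\right]^{2p/(2p+1)}. \tag{1.3}$$

Much less is known about the integrated mean absolute error, $\mathrm{IMAE}(\hat m)=E\int|\hat m-m|$. Following Devroye & Györfi (1985) and Hall & Wand (1988), Wand (1990) derived its exact asymptotics for univariate kernel regression. In his examples the best window widths for absolute and squared error differ by less than two per cent. That comparison concerns a given kernel. It leaves open how small the $L_1$ risk of an arbitrary estimator can be, and whether one estimator can be best for both losses.

Explicit minimax constants are available for the supremum norm (Korostelev, 1993; Donoho, 1994). They are also available for $L_q$ norms over analytic classes, where bias is negligible (Guerre & Tsybakov, 1998). For finite smoothness the $L_q$ rates are classical (Nemirovski, 1985), but we know of no explicit constant for a Sobolev ball when $q\ne2,\infty$.

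Our main purpose is to find these constants for $\mathcal M(p,L)$ when $d\ge2$. For a continuous non-decreasing $w:[0,\infty)\to[0,\infty)$ let
$$\mathcal R_w(\hat m)=\sup_{m\in\mathcal M(p,L)}E\int w\{|\hat m(t)-m(t)|/\rho\}\,dt .$$
We determine the limit of $\inf\mathcal R_w$ whenever $w(x)=O(x^q)$ as $x\to\infty$ for some $q<4p+2$. We also construct one estimator which attains all these limits. In particular the minimax IMAE is asymptotic to $(2/\pi)^{1/2}\rho$.

The difficulty is that the bias is as large as the standard deviation, and an $L_q$ risk depends on its whole distribution over $t$. When $d\ge2$, however, the critical frequencies occupy about $(\log\kappa)^{d-1}$ differently shaped rectangles. We prove that any function spread thinly over these rectangles, even a non-random one, has values distributed approximately as a scale mixture of normal laws. A suitable non-linear estimator forces its own error to be of this kind.

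This limit theorem is proved in section 2, and the minimax theory is in section 3. Section 4 treats kernel estimators and the case $d=1$. Throughout, $Z$ is standard normal, and $C$ and $c$ are positive constants which may change from line to line.

## 2. Asymptotic theory for hyperbolic sums

We need an orthonormal basis which is localized in space and has narrow frequency bands. The following is a periodic form of the construction of Laeng (1990) and Coifman & Meyer (1991).

Fix an integer $R\ge2$ and a smooth $\vartheta:\mathbb R\to[0,1]$ which vanishes on $(-\infty,-1]$ and satisfies $\vartheta(x)^2+\vartheta(-x)^2=1$. For $i\ge0$ put $M_i=2^{\lfloor i/R\rfloor}$ and $\nu_{i+1}=\nu_i+M_i$, with $M_{-1}=1$ and $\nu_0=\frac12$. Let
$$\beta_i(k)=\vartheta\{2(k-\nu_i)/M_{i-1}\}\,\vartheta\{2(\nu_{i+1}-k)/M_i\}.$$
The $i$th *band* has *level* $j$ given by $2^j=2M_i$. It consists of the functions
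$$e_{il}(x)=(2/M_i)^{1/2}\sum_{k\ge1}\beta_i(k)\cos2\pi\{kx-(k-\nu_i)x_l\},\qquad x_l=(l+\tfrac12)2^{-j},\quad 0\le l<2^j .$$
The constant function forms one more band, of level 0.

To check that this is an orthonormal basis, let $k,k'\ge1$. The Fourier coefficients satisfy
$$\sum_l\hat e_{il}(k)\overline{\hat e_{il}(k')}=\beta_i(k)^21_{k=k'},\qquad \sum_l\hat e_{il}(k)\hat e_{il}(k')=\beta_i(k)\beta_i(k')\big(1_{k+k'=2\nu_i}-1_{k+k'=2\nu_{i+1}}\big).$$
On summing over $i$, the first expression gives $1_{k=k'}$ and the second telescopes to zero. So Parseval's identity holds. Each function has norm one because $\sum_k\beta_i(k)^2=M_i$, and the claim follows.

Two summations by parts give
$$|e_{il}(x)|+2^{-j}|e_{il}'(x)|+2^j|e_{il}^{(-1)}(x)|\le C2^{j/2}(1+2^j|x-x_l|)^{-2}. \tag{2.1}$$
Here $e^{(-1)}$ is the primitive with mean zero, distance is taken on the circle, and $C$ depends on $R$.

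In $d$ dimensions we use the tensor products $e_I$, with centres $x_I$. A *box* $b$ is a product of $d$ bands. It has a level vector $j(b)$ and $N_b=2^{|j(b)|}$ members, where $|j|=\sum_a|j_a|$. At most $R^d$ boxes share a level. For $f=\sum c_Ie_I$ write $f_b=\sum_{I\in b}c_Ie_I$.

In one variable let $E_i$ denote averaging over dyadic intervals of length $2^{-i}$, and put $\Delta_0=E_0$ and $\Delta_i=E_i-E_{i-1}$. The tensor products $\Delta_j$ are the Haar projections. Burkholder's (1973) inequality, used in each coordinate in turn, gives
$$\|g\|_r^2\le C\sum_j\|\Delta_jg\|_r^2,\qquad 2\le r<\infty. \tag{2.2}$$

For a band of level $j$, (2.1) gives $\sum_l|\Delta_{j'}e_{il}|\le C2^{j/2-|j'-j|}$. One uses the derivative when $j'>j$ and the primitive otherwise. Hence
$$\|\Delta_jf_b\|_\infty\le C2^{-|j-j(b)|}N_b^{1/2}\max_{I\in b}|c_I|. \tag{2.3}$$
Riesz–Thorin interpolation with $\|\Delta_jf_b\|_2^2\le\sum_{I\in b}c_I^2$ gives an $L_r$ version of (2.3), with the summable factor $2^{-(1-2/r)|j-j(b)|}$. Combining it with (2.2) and Minkowski's inequality, we obtain for random coefficients
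$$(E\|f\|_r^r)^{2/r}\le C\sum_bN_b\Big(N_b^{-1}\sum_{I\in b}E|c_I|^r\Big)^{2/r},\qquad 2<r<\infty. \tag{2.4}$$

Finally, fix a power of two $S$. Divide each sufficiently large box into *runs* of $S$ consecutive centres along a coordinate of highest level. The runs of $b$ correspond to dyadic rectangles of volume $S/N_b$ which partition the unit cube. Angle brackets denote an average over a run, and $\langle\,\cdot\,\rangle_b(t)$ refers to the run of $b$ whose rectangle contains $t$.

**Theorem 1**

*Let $d\ge2$ and fix $R,S,T,A$ and $1\le r<\infty$. Let $f=\sum c_Ie_I$ involve only boxes with $\big||j(b)|-J\big|\le T$, and suppose that $|c_I|\le A(2^JJ^{d-1})^{-1/2}$. Put*
$$V=\sum_bv_b,\qquad v_b(t)=N_b\langle c^2\rangle_b(t).$$
*Let $t$ be uniform on $[0,1]^d$ and independent of $Z$. Then the Wasserstein distance of order $r$ between the laws of $f(t)$ and $V(t)^{1/2}Z$ tends to zero as $J\to\infty$, uniformly in the coefficients.*

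No randomness of the coefficients is assumed. The proof uses two lemmas.

**Lemma 1**

*Consider a fixed number of martingales $X_{i,k}=\sum_{h=1}^kG_{i,h}$, $0\le k\le2J$, with a common filtration $(\mathcal H_k)$. Suppose that $\|G_{i,h}\|_s\le C_sJ^{-1/2}$ for all $s<\infty$, and that $\max_k\|\sum_{h\le k}G_{i,h}G_{i',h}\|_2\to0$ for $i\ne i'$. Then $H=E(\prod_iX_{i,2J}\mid\mathcal H_0)$ tends to zero in $L_2$.*

*Proof.* All moments of $H$ and of the martingales are bounded. Write $EH^2=E(H\prod_iX_{i,2J})$ and expand the successive increments of the product. Terms with one factor $G$ have mean zero. Terms with three or more contribute $O(J^{-1/2})$ in total.

There remain the sums $\sum_kE(HP_{k-1}G_{i,k}G_{i',k})$, where $P_k$ is the product of the other martingales. We have $\|P_k-P_h\|_4\le C(|k-h|/J)^{1/2}$. So freezing $P$ on intervals of length $\lceil\eta J\rceil$ causes an error $O(\eta^{1/2})$. Each of the $O(1/\eta)$ intervals then contributes $o(1)$, by hypothesis. Let $J\to\infty$ and then $\eta\to0$. □

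Call a real function $g$ of $D$ variables a *layer* of height $K\le2J$ if $\|\Delta_jg\|_\infty\le1$ for all $j$, and $\Delta_jg=0$ unless $|j|=K$ and every $j_a\ge1$. Products of such sums were estimated by Beck (1989) and Bilyk *et al.* (2008) in work on discrepancy and the small ball inequality. We need the following property.

**Lemma 2**

*Let $d\ge2$ and let $g$ be a layer in $d$ variables. Let $F_1,\dots,F_d$ be complex functions with $|F_a|\le1$, where $F_a$ does not depend on $t_a$. Then $\int gF_1\cdots F_d=o(J^{(d-1)/2})$, uniformly in $g$ and the $F_a$.*

*Proof.* By (2.2), a layer in $D$ variables has $L_s$ norm $O(J^{(D-1)/2})$ for each $s<\infty$. Given a coordinate $a$, define the slices $g^k=\sum_{j_a=k}\Delta_jg$. They are martingale differences in the binary digits of $t_a$. For fixed $t_a$, the slice $g^k$ is a layer of height $K-k$ in the other variables.

We first prove two statements by induction on $D$, both uniformly in the layers.

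(A$_D$) If $g$ and $h$ have different heights, then $\max_{k_0}\|\sum_{k\le k_0}g^kh^k\|_2=o(J^{D-1})$ in every coordinate.

(B$_D$) If $g_1,\dots,g_4$ have distinct heights, then $\int g_1g_2g_3g_4=o(J^{2D-2})$.

For $D=1$ both left-hand sides vanish. Let $D\ge2$ and assume (B$_{D-1}$). If $g$ and $h$ have heights $K\ne K'$, then
$$\Big\|\sum_{k\le k_0}g^kh^k\Big\|_2^2=\sum_{k,k'\le k_0}\int g^kh^kg^{k'}h^{k'}.$$
Each integral is $O(J^{2D-4})$. For fixed $t_a$ the four heights are distinct unless $k-k'\in\{0,\pm(K-K')\}$. So all but $O(J)$ of the integrals are $o(J^{2D-4})$, which proves (A$_D$). Lemma 1, applied to the slices of the functions $J^{-(D-1)/2}g_i$, then gives (B$_D$).

Now take two independent copies of each of $t_2,\dots,t_d$. For $\omega\in\{0,1\}^{d-1}$ let $y^\omega$ be the corresponding selection of copies. Using the Cauchy–Schwarz inequality once in each coordinate gives the box norm inequality (Babai *et al.*, 1992; Gowers, 2007)
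$$\Big|\int gF_1\cdots F_d\Big|^{2^d}\le E\Big\{\int\prod_\omega g(t_1,y^\omega)\,dt_1\Big\}^2 .$$
Slice in the first coordinate, and let $\mathcal H_0$ be generated by the copies. By lemma 1 it is enough to show that, for $\omega\ne\omega'$ and uniformly in $k_0$,
$$\Big\|\sum_{k\le k_0}g^k(t_1,y^\omega)\,g^k(t_1,y^{\omega'})\Big\|_2^2=o(J^{2d-2}). \tag{2.5}$$

Suppose that $\omega$ and $\omega'$ select different copies of $t_a$. Expand the square, integrate first over these two copies, and apply the Cauchy–Schwarz inequality. The left-hand side of (2.5) is then at most
$$\sum_{k,k'}\Big\|\int g^kg^{k'}\,dt_a\Big\|_2^2 .$$
The diagonal terms total $O(J^{2d-3})$. For $k\ne k'$ and fixed $t_1$, the functions $g^k$ and $g^{k'}$ are layers of different heights in $d-1$ variables. When they are sliced in coordinate $a$, only products of slices with equal index survive integration over $t_a$. So (A$_{d-1}$) shows that each off-diagonal term is $o(J^{2d-4})$. This proves (2.5). □

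*Proof of theorem 1.* We use the characteristic function form of Stein's method, as in Bolthausen (1982). By (2.3),
$$\|\Delta_jf\|_\infty\le CJ^{-(d-1)/2}\,2^{-||j|-J|/2},\qquad \|v_b\|_\infty\le CJ^{-(d-1)}. \tag{2.6}$$
Thus $V$ is bounded, and by (2.2) so is every moment of $f$. Let $\Lambda$ be the set of $j$ with all $j_a\ge1$ and $||j|-J|\le J^{1/2}$, and put $g=\sum_{j\in\Lambda}\Delta_jf$. Then $\|f-g\|_2\to0$.

We shall show that, for real $\tau$ and $\tau'$,
$$\int(g-i\tau V)\exp(i\tau g+i\tau'V)\to0. \tag{2.7}$$
This suffices. Any subsequential limit $(X,V_\infty)$ in law of $(f,V)$ then satisfies $E\{(X-i\tau V_\infty)e^{i\tau X}\mid V_\infty\}=0$. The conditional characteristic function $\chi$ of $X$ therefore solves $\chi'(\tau)=-\tau V_\infty\chi(\tau)$, so $X$ is conditionally $N(0,V_\infty)$. The moment bounds turn this into convergence in Wasserstein distance. Uniformity follows because the sequence of coefficient arrays is arbitrary.

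Fix $0<\eta<1$ and put $\ell=\lceil\eta J\rceil$. Consider the cubes $Q=o+\{1,\dots,\ell\}^d$, with corners $o\in\ell\mathbb N_0^d$, which meet $\Lambda$. There are $O(\eta^{1-d})$ of them, of which $O(\eta^{2-d})$ have any given value of one coordinate $o_a$.

Let $g_Q$ and $V_Q$ be the parts of the sums $g$ and $V$ whose levels lie in $Q$. Let $g_Q^+$ and $V_Q^+$ be the parts whose levels exceed $o$ in every coordinate. For large $J$ these levels satisfy $|j-o|\le(d+2)\ell$. So (2.2) and (2.6) give
$$\|g_Q\|_s+\|g_Q^+\|_s\le C_s\eta^{(d-1)/2},\qquad 0\le V_Q\le V_Q^+\le C\eta^{d-1}. \tag{2.8}$$

Each term of $g-g_Q^+$ or $V-V_Q^+$ has $j_a\le o_a$ for some $a$. On a dyadic rectangle of level $o$, such a term does not depend on $t_a$. Hence
$$\exp\{i\tau(g-g_Q^+)+i\tau'(V-V_Q^+)\}$$
is a product $F_1\cdots F_d$ of the kind in lemma 2 on each such rectangle. After the rectangle is rescaled to the unit cube, $J^{(d-1)/2}g_Q$ is a linear combination of layers. By (2.6) the absolute values of its coefficients have bounded sum. Lemma 2 shows that the integral of $g_Q$ against this exponential tends to zero.

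Subtracting these integrals and using Taylor's formula and (2.8), we obtain
$$\int g\,e^{i\tau g+i\tau'V}=i\tau\int\Big(\sum_Qg_Qg_Q^+\Big)e^{i\tau g+i\tau'V}+O(\eta^{(d-1)/2})+o(1).$$
Boxes with some $j_a(b)=0$ contribute only $O(1/J)$ to $V$. So (2.7) will follow, on letting $\eta\to0$, from
$$\Big\|\sum_QX_Q\Big\|_1\le C\eta^{1/2}+o(1),\qquad X_Q=g_Qg_Q^+-V_Q. \tag{2.9}$$

Let $E_Q$ denote averaging over the dyadic rectangles with levels $(o_a-\ell)_+$. If $\Delta_j(X_Q-E_QX_Q)\ne0$, then $j_a\le o_a+(d+2)\ell$ for every $a$, and $j_a>o_a-\ell$ for some $a$. For a given $j$ this can happen for only $O(\eta^{2-d})$ cubes. By orthogonality of the Haar projections and (2.8),
$$\Big\|\sum_Q(X_Q-E_QX_Q)\Big\|_2^2\le C\eta^{2-d}\sum_Q\|X_Q\|_2^2\le C\eta .$$

It remains to prove that $\|E_QX_Q\|_1\to0$ for each $Q$. Distinct Haar components above $o$ are orthogonal on every rectangle of level $o$, so $E_QX_Q=E_Q(g_Q^2-V_Q)$.

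Put $f_Q=\sum_{j(b)\in Q}f_b$. We claim that $\|g_Q-f_Q\|_2\to0$. The boxes having a level coordinate within $J^{1/2}$ of a multiple of $\ell$ have total squared norm $O(\eta^{-1}J^{-1/2})$. By (2.3), each other box contributes $O(2^{-\sqrt J/2})$ to $\sum_{j\in Q}\Delta_jf-f_Q$. There are only $O(J^{d-1})$ boxes, which proves the claim.

Finally let $H=E_QH$ with $|H|\le1$. For large $J$, $H$ is constant on the rectangle of every run occurring in $V_Q$. Therefore
$$\int H(f_Q^2-V_Q)=\int f_Q(t)\sum_{j(b)\in Q}\ \sum_{I\in b}\{H(t)-H(x_I)\}c_Ie_I(t)\,dt .$$
By (2.1), the innermost sum is bounded in modulus by
$$C\sum_{a:\,o_a>\ell}\big\{1+2^{j_a(b)}\operatorname{dist}(t_a,2^{\ell-o_a}\mathbb Z)\big\}^{-1}.$$
This has $L_2$ norm $O(2^{-\ell/2})$. Summing over the $O(J^{d-1})$ boxes gives $o(1)$, uniformly in $H$. This proves (2.9). □

## 3. Asymptotic theory for the minimax risk

We now define the estimator. Let $y_I=\int e_I\,dY=\theta_I+\varepsilon\xi_I$, where the $\theta_I$ are the coefficients of $m$ and the $\xi_I$ are independent standard normal variables. Fix $0<\delta\le1/8$ and put
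$$\hat s_b=\max\Big\{N_b^{-1}\sum_{I\in b}(y_I/\varepsilon)^2-1,\ N_b^{-1/4}\Big\}.$$
Define $\hat m=\sum\hat\theta_Ie_I$, where for $I\in b$
$$\hat\theta_I=\begin{cases}\operatorname{sgn}(y_I)\{|y_I|-\varepsilon\log(1/\hat s_b)\}_+&\text{if }\hat s_b\le\delta,\\[2pt] (1-\varepsilon^2/\langle y^2\rangle)_+\,y_I&\text{if }\hat s_b>\delta.\end{cases} \tag{3.1}$$
The average is over the run containing $I$. In the finitely many boxes too small to have runs, the second line is replaced by $\hat\theta_I=y_I$.

Blockwise shrinkage goes back to Efromovich & Pinsker (1984), and the local James–Stein form to Cai (1999). Switching rules according to the energy of a level is an idea of Donoho & Johnstone (1995).

For a loss $w$ put
$$\Psi_w(u)=E\,w(u^{1/(4p+2)}|Z|),\qquad u\ge0,$$
and let $\Psi_w^*$ be its least concave majorant.

**Theorem 2**

*Let $d\ge2$. The constants $R$, $\delta$ and $S$ in (3.1) can be chosen as functions of $\varepsilon$ alone so that the following holds. For all $p,L>0$, and every continuous non-decreasing $w\ge0$ with $w(x)=O(x^q)$ as $x\to\infty$ for some $q<4p+2$,*
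$$\lim_{\varepsilon\to0}\ \inf_{\tilde m}\mathcal R_w(\tilde m)=\lim_{\varepsilon\to0}\mathcal R_w(\hat m)=\Psi_w^*(1),$$
*where the infimum is over all estimators.*

*Proof of the lower bound.* This part is valid for all $d\ge1$ and all $w$ of polynomial growth. Write $N=N(\kappa)$.

We first pass from Bayes risks to minimax risks. Suppose that a random $m$ is a linear function of a vector $\zeta$ of $O(N)$ independent variables with a fixed centred sub-Gaussian law. Suppose also that
$$\|m\|_*^2\le C|\zeta|^2/N,\qquad\|m\|_\infty\le C|\zeta|,\qquad\limsup E\|m\|_*^2<L^2, \tag{3.2}$$
where $|\zeta|$ is the Euclidean norm. By the Hanson–Wright inequality (Rudelson & Vershynin, 2013), a quadratic form in $\zeta$ with operator norm $O(1/N)$ exceeds its mean by a fixed amount with probability $O(e^{-cN})$. So $\|m\|_*\le L$ and $\|m\|_\infty\le N$ outside an event of that probability.

Truncating an estimator at $\pm N$ does not increase its loss when $\|m\|_\infty\le N$. On the exceptional event the loss of the truncated estimator is bounded by a polynomial in $N$ and $|\zeta|$. Hence, under (3.2), the minimax risk is at least the Bayes risk minus $o(1)$.

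For $v>0$ let $(\varphi_I)$ be a real orthonormal basis of the trigonometric polynomials with frequencies in $\{z_k<v\kappa\}$. Let $\Sigma_v$ be the Fourier multiplier $\tau_k=\varepsilon\{\lambda_k/(1-\lambda_k)\}^{1/2}$, where $\lambda_k=\lambda_k(v\kappa)$. For $\zeta_I$ of unit variance define
$$m^{(v)}=\sum_I\zeta_I\,\Sigma_v\varphi_I. \tag{3.3}$$
We have $z_k^{2p}\tau_k^2=\varepsilon^2(v\kappa)^{2p}\lambda_k(1-\lambda_k)=O(1/N)$. So the first two conditions in (3.2) hold, and $E\|m^{(v)}\|_*^2\to v^{2p+1}L^2$ by (1.2). With normal $\zeta_I$ this is Pinsker's prior. The posterior law of $m^{(v)}(t)$ is then normal, with variance $\varepsilon^2\sum\lambda_k\sim v\rho^2$.

Take positive $\pi_1,\pi_2,u_1,u_2$ with $\pi_1+\pi_2=1$ and $\pi_1u_1+\pi_2u_2<1$. Let $\chi_1,\chi_2$ be smooth periodic functions of $t_1$ with values in $[0,1]$ and disjoint supports. Choose them so that $\int\chi_i^2\le\pi_i$ and $\chi_i=1$ on a set of measure at least $\pi_i-\eta$. Let $m_1,m_2$ be independent Gaussian fields (3.3) with $v_i=u_i^{1/(2p+1)}$, and put $m=\chi_1m_1+\chi_2m_2$.

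Multiplication by $\chi_i$ is bounded for $\|\cdot\|_*$. By dominated convergence, $\|\chi_ie^{2\pi ik\cdot t}\|_*^2/z_k^{2p}\to\int\chi_i^2$ as $|k_1|\to\infty$. Only $o(N)$ of the relevant frequencies have $|k_1|$ below a fixed bound. Thus $E\|m\|_*^2\to L^2\sum_iu_i\int\chi_i^2<L^2$, and (3.2) holds.

The data can be generated from independent observations $Y_i$ of $m_i$ in model (1.1), together with a further Brownian sheet $W'$, as
$$dY=\chi_1\,dY_1+\chi_2\,dY_2+\varepsilon(1-\chi_1^2-\chi_2^2)^{1/2}dW'.$$
Revealing $Y_1$ and $Y_2$ can only lower the Bayes risk. For a normal posterior the mean is a Bayes estimator under $w$. So the Bayes risk at a point where $\chi_i=1$ is at least $\Psi_w(u_i)-o(1)$. Letting $\eta\to0$ gives
$$\liminf\ \inf_{\tilde m}\mathcal R_w(\tilde m)\ge\pi_1\Psi_w(u_1)+\pi_2\Psi_w(u_2).$$
Since $\Psi_w$ is continuous and non-decreasing, the supremum of the right-hand side is $\Psi_w^*(1)$.

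*Proof of the upper bound.* Fix $r$ with $2<r<4p+2$, and for the moment fix $R$, $\delta$ and $S$. Put $\gamma=\{(R+3)/(R-1)\}^d$ and let $t$ be uniform and independent of the data. We shall show that, on an enlarged probability space,
$$|\hat m(t)-m(t)|/\rho\le U^{1/(4p+2)}|Z|+\Xi . \tag{3.4}$$
Here $U\ge0$ is independent of $Z$, $EU\le1$, and
$$\limsup_{\varepsilon\to0}\ \sup_{m\in\mathcal M(p,L)}(E|\Xi|^r)^{1/r}\le(\gamma^{1/2}-1)(E|Z|^r)^{1/r}+C\delta^{c}+C\delta^{-1/2}S^{-1/4}. \tag{3.5}$$
The constants $C$ and $c$ may depend on $R$, but not on $\delta$ or $S$. The inequalities below are for sufficiently small $\varepsilon$.

Let $z_b$ be the least $z_k$ among the frequencies occurring in box $b$, so that $z_b\asymp N_b$. A band with $M_i=1$ has one positive frequency, and $\nu_i\ge RM_i/2$ when $M_i\ge2$. It follows that all frequencies of $b$ satisfy $z_b\le z_k\le\gamma z_b$.

Put $s_b=\sum_{I\in b}\theta_I^2/(\varepsilon^2N_b)$. The boxes with $z_b>x$ span a subspace of the span of the frequencies with $z_k>x$. Integrating the resulting Bessel inequality against $d(x^{2p})$ gives the first of the following bounds, and counting dimensions gives the second:
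$$\varepsilon^2\sum_bN_bz_b^{2p}s_b\le L^2,\qquad\sum_{z_b\le x}N_b\le N(\gamma x). \tag{3.6}$$

We split the error into three parts, according to what happens in each box.

(i) *Misjudged boxes.* Let $\bar s_b=\max(s_b,N_b^{-1/4})$, and call $b$ misjudged if $\hat s_b\notin[\bar s_b/2,2\bar s_b]$. The first entry in the definition of $\hat s_b$ differs from $s_b$ by the sum of a $N(0,4s_b/N_b)$ variable and $N_b^{-1}\sum(\xi_I^2-1)$. So $b$ is misjudged with probability at most $C\exp(-cN_b^{1/2})$. In all cases
$$|\hat\theta_I-\theta_I|\le\varepsilon(|\xi_I|+S^{1/2}+\log N_b).$$
Hence this part of the error contributes $O(\varepsilon^2)=o(\rho^2)$ to the right-hand side of (2.4).

(ii) *Other boxes with $\hat s_b\le\delta$.* Here $\bar s_b\le2\delta$. The threshold $\tau=\log(1/\hat s_b)$ lies between $\log\{1/(2\bar s_b)\}$ and $\log(2/\bar s_b)$, and
$$|\hat\theta_I-\theta_I|/\varepsilon\le\min(|\theta_I|/\varepsilon,\,2\tau)+(|\xi_I|-\tau)_+ .$$
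The $r$th moment on this event, averaged over the box, is at most $Cs_b\{\log(2/s_b)\}^{r-2}+C\bar s_b^{4r}$.

Choose $\mu$ with $1/(2p+1)<\mu<2/r$, which is possible since $r<4p+2$. The contribution to (2.4) is then at most
$$C\varepsilon^2\sum_{s_b\le2\delta}N_bs_b^\mu+O(\varepsilon^2).$$
For fixed $u\ge1$, the terms with $z_b\le u\kappa$ total at most $Cu\delta^\mu\rho^2$. Since $2p\mu/(1-\mu)>1$, Hölder's inequality and (3.6) bound the others by
$$CL^{2\mu}\Big(\varepsilon^2\sum_{z_b>u\kappa}N_bz_b^{-2p\mu/(1-\mu)}\Big)^{1-\mu}\le Cu^{1-(2p+1)\mu}\rho^2 .$$
Taking $u=\delta^{-1/(2p+1)}$ gives the bound $C\delta^{\mu-1/(2p+1)}\rho^2$. This accounts for the term $C\delta^c$ in (3.5).

(iii) *Other boxes with $\hat s_b>\delta$.* These belong to the non-random set $\mathcal A=\{b:\bar s_b>\delta/2\}$. For fixed $u\ge1$, (3.6) and (1.2) give
$$\varepsilon^2\sum_{b\in\mathcal A,\ z_b>u\kappa}N_b\le C\delta^{-1}u^{-2p}\rho^2,\qquad\varepsilon^2\sum_{z_b\le\kappa/u}N_b\le C\rho^2/u. \tag{3.7}$$
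In particular $\varepsilon^2\sum_{b\in\mathcal A}N_b\le C\rho^2/\delta$.

In these boxes $|\hat\theta_I-\theta_I|\le\varepsilon(|\xi_I|+S^{1/2})$. Discard the boxes with $z_b\notin(\kappa/u,u\kappa]$ and the coefficients with $|\xi_I|>u$. By (2.4) and (3.7), the discarded part has $L_r$ norm at most $\eta\rho$, for any prescribed $\eta>0$, once $u$ is large.

Write what remains as $\rho f$ and put $J=\lfloor\log_2\kappa\rfloor$. Then $\rho^2\asymp\varepsilon^22^JJ^{d-1}$. So every realization of $f$ satisfies the hypotheses of theorem 1, with the same $T$ and $A$. We must now bound its variance function $V$.

Consider one run, in units in which $\varepsilon=1$. Put $s=\langle\theta^2\rangle$ and
$$\Gamma=|\langle\xi^2\rangle-1|+s^{-1/2}|\langle\theta\xi\rangle|,$$
omitting the last term if $s=0$. Every $L_h$ norm of $\Gamma$, $h<\infty$, is $O(S^{-1/2})$ uniformly in $\theta$. Also $|\langle y^2\rangle-1-s|\le(1+s)\Gamma$.

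By direct expansion, the ideal rule $sy/(1+s)$ has average squared error at most $s/(1+s)+\Gamma$. Its root mean square distance from the James–Stein rule is at most $\Gamma$. Indeed, if $\langle y^2\rangle\ge1$ the two shrinkage factors differ by at most $\Gamma/\langle y^2\rangle$, while if $\langle y^2\rangle<1$ then $s/(1+s)\le\Gamma$. Consequently
$$\langle(\hat\theta-\theta)^2\rangle\le s/(1+s)+3\Gamma+2\Gamma^2 .$$

Return to the original units and put $s_b(t)=\langle\theta^2\rangle_b(t)/\varepsilon^2$. Summing over the retained boxes of $\mathcal A$, we obtain $V\le V_0+V_1$, where
$$V_0(t)=\frac{\varepsilon^2}{\rho^2}\sum_bN_b\frac{s_b(t)}{1+s_b(t)}\le\frac C\delta,\qquad\Big(E\int V_1^{r/2}\Big)^{2/r}\le C\delta^{-1}S^{-1/2}.$$
With the same range of summation, define the local roughness
$$U(t)=L^{-2}\varepsilon^2\sum_bN_bz_b^{2p}s_b(t).$$
It is non-random, and $\int U\le1$ by (3.6).

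We now apply Pinsker's argument at each point $t$. For every $\lambda$ we have $s/(1+s)\le\lambda^2+(1-\lambda)^2s$. Take $\lambda=\{1-(z_b/(v\kappa))^p\}_+$ in box $b$. Then (3.6) and (1.2) give
$$V_0(t)\le\{1+o(1)\}\,\frac{2p\gamma v+v^{-2p}U(t)}{2p+1},$$
uniformly in $t$ and locally uniformly in $v$.

Choose $v=\max\{U(t),u_0\}^{1/(2p+1)}$ with $u_0>0$ small. If this exceeds $C/\delta$, use the bound $V_0\le C/\delta$ instead. Since $u_0$ is arbitrary,
$$V_0(t)\le\gamma\,U(t)^{1/(2p+1)}+o(1),$$
uniformly in $t$ and $m$.

Given the data, theorem 1 couples $f(t)$ with $V(t')^{1/2}Z$, where $t'$ is uniform and independent of $Z$, with an error which is $o(1)$ in $L_r$. The conditional law of $(t',Z)$ does not depend on the data. Taking $U=U(t')$ and collecting the three parts proves (3.4) and (3.5).

The right-hand side of (3.5) can be made arbitrarily small by choosing first $R$, then $\delta$, then $S$. For fixed $r$, all the estimates are uniform over compact sets of $(p,L)$ on which $4p+2>r$. Enumerate countably many pairs, each consisting of a rational $r$ and such a compact set, so that every admissible $(p,L)$ is covered for every rational $r>2$.

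At stage $i$, choose $R$, $\delta$ and $S$ to make the bound (3.5) less than $1/i$ for the first $i$ pairs. Use this choice for $\varepsilon_{i+1}<\varepsilon\le\varepsilon_i$, where $\varepsilon_i$ decreases to zero sufficiently fast. The resulting estimator satisfies (3.4) with $\sup_mE|\Xi|^r\to0$, for all $p$, $L$ and $r<4p+2$.

Finally take $r>q$. The variable $U^{1/(4p+2)}|Z|$ is bounded in $L_r$. By uniform integrability and continuity of $w$, the risk of $\hat m$ is at most $E\Psi_w(U)+o(1)$, uniformly in $m$. By Jensen's inequality, $E\Psi_w(U)\le\Psi_w^*(1)$. □

For $w(x)=x^q$ we have $\Psi_w(u)=E|Z|^q\,u^{q/(4p+2)}$. This is concave when $q<4p+2$, and has no finite concave majorant when $q>4p+2$. Theorem 2 and its lower bound therefore give

**Corollary 1**

*Let $d\ge2$, $p,L>0$ and $1\le q<4p+2$. With $\rho$ as in (1.3),*
$$\inf_{\tilde m}\ \sup_{m\in\mathcal M(p,L)}E\int|\tilde m-m|^q\ \sim\ E|Z|^q\rho^q,$$
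*and the estimator $\hat m$ attains this value. In particular the minimax IMAE is asymptotic to $(2/\pi)^{1/2}\rho$. If $q>4p+2$, the ratio of the minimax risk to $\rho^q$ tends to infinity.*

We leave the boundary case $q=4p+2$ open. The limits should be expected to be approached slowly, since the parameter $J$ of theorem 1 is only of order $\log(1/\varepsilon)$.

The result carries over to a fixed design by the interpolation argument familiar from asymptotic equivalence (Reiß, 2008).

**Corollary 2**

*Let $d\ge2$ and $p>d/2$. Suppose that $Y_i=m(t_i)+\sigma\xi_i$ is observed on the regular grid of $n$ points in $[0,1)^d$, with $n^{1/d}$ an odd integer, $\sigma$ known, and independent standard normal $\xi_i$. Then theorem 2 holds with $\varepsilon=\sigma n^{-1/2}$ and a randomized version of $\hat m$.*

*Proof.* Let $m^\circ$ be the trigonometric interpolant of $m$. The discrete Fourier transform of the data has the law of the coefficients $|k_a|<n^{1/d}/2$ in model (1.1) for $m^\circ$. The other coefficients in that model are pure noise, and can be simulated.

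The class $\mathcal M(p,L)$ lies in an isotropic Sobolev ball of order $p>d/2$. So $\|m-m^\circ\|_2=O(n^{-p/d})=o(\varepsilon)$ uniformly. Hence the likelihood ratio between the models (1.1) for $m^\circ$ and for $m$ tends to one in every $L_s$, $s<\infty$.

By (3.4) the loss of $\hat m$ has a bounded moment of some order greater than one, so its risk changes by $o(1)$. Conversely, any estimator for the grid can be used in (1.1), and for bounded losses its risk changes by $o(1)$. Apply the lower bound to $\min(w,M)$ and let $M\to\infty$. □

## 4. Asymptotic theory for IMAE: kernel estimators and curves

We now show that the $L_1$ statement of corollary 1 needs both non-linearity and the condition $d\ge2$.

As in Wand (1990), let $\psi(u)=E|Z-u|$, and let $\alpha_p$ be the positive root of $2p\alpha\{\Phi(\alpha)-\frac12\}=\phi(\alpha)$. Here $\Phi$ and $\phi$ are the standard normal distribution function and density. With $\Theta$ uniform on $[0,2\pi]$, put
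$$c_p(\alpha)=\Big(\frac{2p}{2p+1}\Big)^{1/2}(2p\alpha^2)^{-1/(4p+2)},$$
$$A_p=\min_{\alpha>0}c_p(\alpha)\,E\psi(2^{1/2}\alpha\cos\Theta),\qquad B_p=c_p(\alpha_p)\,\psi(\alpha_p).$$

**Theorem 3**

*Let $d\ge1$ and $p,L>0$. Let $\mathcal K_\varepsilon$ be the minimax IMAE over $\mathcal M(p,L)$ among the estimators $\int K(t-x)\,dY(x)$, where $K$ is any non-random real periodic square integrable kernel. Then*
$$(2/\pi)^{1/2}<A_p\le\liminf\mathcal K_\varepsilon/\rho\le\limsup\mathcal K_\varepsilon/\rho\le B_p .$$

*Proof.* A kernel estimator with standard deviation $s=\varepsilon\|K\|_2$ and bias $b(t)$ has $\mathrm{IMAE}=\int E|sZ+b(t)|\,dt$. The function $y\mapsto\psi(y^{1/2})$ is increasing and strictly concave, because $\psi'(u)/u=\{2\Phi(u)-1\}/u$ is positive and strictly decreasing on $(0,\infty)$.

For the multipliers $\lambda_k(v\kappa)$ we have $\|b\|_2\le B\equiv L(v\kappa)^{-p}$. Jensen's inequality gives $\mathrm{IMAE}\le s\psi(B/s)$. If $v=(2p\alpha^2)^{-1/(2p+1)}$, then (1.2) gives
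$$s\sim c_p(\alpha)\rho,\qquad B\sim\alpha c_p(\alpha)\rho. \tag{4.1}$$
The choice $\alpha=\alpha_p$ proves the upper bound.

For a general kernel with multipliers $K_k$, put $B=L\max_k|1-K_k|z_k^{-p}$, and define $v$ by $B=L(v\kappa)^{-p}$. Then $|K_k|\ge\lambda_k(v\kappa)$, so $s$ is at least its value for the multipliers $\lambda_k(v\kappa)$.

At a maximizing $k\ne0$ take $m=2^{1/2}Lz_k^{-p}\cos2\pi k\cdot t$. Its IMAE is $E|sZ+2^{1/2}B\cos\Theta|$. If the maximum is at $k=0$, a constant $m$ gives at least this value, by concavity. The expression is increasing in $s$ and $B$. Values of $v$ outside a large compact subset of $(0,\infty)$ therefore make it an arbitrarily large multiple of $\rho$. For the other values, (4.1) gives the lower bound $A_p$.

A standard normal variable can be written as $(2\mathcal E)^{1/2}\cos\Theta$, with $\mathcal E$ standard exponential and independent of $\Theta$. By strict concavity,
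$$E\psi(2^{1/2}\alpha\cos\Theta)>E\psi(\alpha Z)=(2/\pi)^{1/2}(1+\alpha^2)^{1/2}.$$
Also $c_p(\alpha)(1+\alpha^2)^{1/2}$ has minimum one and tends to infinity at both ends of $(0,\infty)$. So the minimum defining $A_p$ is attained and exceeds $(2/\pi)^{1/2}$. □

**Theorem 4**

*Let $d=1$ and $p,L>0$. Then, with the infimum over all estimators,*
$$\liminf_{\varepsilon\to0}\ \rho^{-1}\inf_{\tilde m}\ \sup_{m\in\mathcal M(p,L)}\mathrm{IMAE}(\tilde m)>(2/\pi)^{1/2}.$$

*Proof.* Fix $\frac12<v<1$. The constants below do not depend on $v$. Write $\lambda_k=\lambda_k(v\kappa)$ and $\rho_v^2=\varepsilon^2\sum\lambda_k$. Let $|k|\le k_0$ be the frequencies with $\lambda_k>0$, and put $N=2k_0+1$.

In (3.3) take
$$\varphi_I(t)=N^{-1/2}\sum_{|k|\le k_0}e^{2\pi ik(t-I/N)},\qquad\zeta_I=(1-h)^{1/2}Z_I+h^{1/2}\sigma_I,\qquad 0\le I<N .$$
Here $0<h<\frac12$, the $Z_I$ are standard normal, the $\sigma_I$ are random signs, and all are independent. Conditions (3.2) hold, so it is enough to bound the Bayes risk. Let $m_P$ be the kernel estimator with multipliers $\lambda_k$.

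We first show that the perturbation raises the risk of $m_P$ by order $h^2$. The coefficient of $\zeta_I$ in $X'=\{m(t)-m_P(t)\}/\rho_v$ is
$$a_I(t)=\frac{\varepsilon}{\rho_vN^{1/2}}\sum_{|k|\le k_0}\{\lambda_k(1-\lambda_k)\}^{1/2}\cos2\pi k(t-I/N).$$
For the grid point $I/N$ nearest to $t$, all the cosines are non-negative, and those with $|k|\le k_0/2$ are at least $2^{-1/2}$. Hence $\max_Ia_I(t)\ge c$ for every $t$.

The variable $X'$ has variance one, so $\sum a_I^2\le1$. For fixed $t$ its characteristic function is
$$\chi(\tau)=\exp\Big\{-\tfrac12\tau^2\Big(1-h\sum_Ia_I^2\Big)\Big\}\prod_I\cos(\tau h^{1/2}a_I).$$
We have $0<\cos x\le\exp(-x^2/2-x^4/12)$ for $|x|\le1$. So $\chi(\tau)\le\exp(-\tau^2/2-ch^2\tau^4)$ for $|\tau|\le h^{-1/2}$, and $\chi(\tau)\le e^{-\tau^2/4}$ for all $\tau$. The formula $E|X'|=(2/\pi)\int_0^\infty\{1-\chi(\tau)\}\tau^{-2}d\tau$ now gives, for small $h$,
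$$E|X'|\ge(2/\pi)^{1/2}+ch^2. \tag{4.2}$$

Next we show that no estimator improves on $m_P$ by as much. The chi-squared divergence of the law of $\zeta_I$ from the standard normal law is
$$(1-h^2)^{-1/2}\exp\{-h^2/(1-h^2)\}\cosh\{h/(1-h^2)\}-1=O(h^4).$$
So the joint law of $(m-m_P,Y)$ has Kullback–Leibler divergence at most $CNh^4$ from its version with $h=0$. In that version $m-m_P$ is Gaussian, is independent of $Y$, and has covariance at most $\varepsilon^2$ times the identity.

By Talagrand's (1996) inequality, the squared Wasserstein distance of order two from such a Gaussian law is at most $2\varepsilon^2$ times the divergence. Apply it conditionally on $Y$ and use the chain rule. With $t$ uniform, we obtain a standard normal $X$, independent of $(t,Y)$, such that $E(X-X')^2\le Ch^4$.

Write an arbitrary estimator as $m_P+\rho_vD$, where $D=D(t,Y)$. Put $G(x)=|x-D|-|x|$ and $y=E\min(|D|,1)$. Then
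$$EG(X)=E\{\psi(D)-\psi(0)\}\ge cy^2 .$$
The function $G$ has Lipschitz constant 2, and is constant on each side of the interval joining $0$ and $D$. Therefore
$$|G(X')-G(X)|\le2|X-X'|\,1_{|X|\le|D|+h}+2(X-X')^2/h .$$
Since $P(|X|\le|D|+h)\le y+h$, the Cauchy–Schwarz inequality gives
$$EG(X')\ge cy^2-Ch^2(y+h)^{1/2}-Ch^3\ge-Ch^{5/2}.$$

With (4.2), this shows that the Bayes risk is at least $\rho_v\{(2/\pi)^{1/2}+ch^2-Ch^{5/2}\}$. Fix a small $h$, recall that $\rho_v^2\sim v\rho^2$, and let $v\to1$. □

Table 1 gives numerical values of the bounds in theorem 3.

Table 1. *Values of $\alpha_p$, and of $A_p$ and $B_p$ relative to $(2/\pi)^{1/2}$*

| $p$ | $\alpha_p$ | $(\pi/2)^{1/2}A_p$ | $(\pi/2)^{1/2}B_p$ |
|---|---|---|---|
| 2 | 0.481 | 1.0027 | 1.0037 |
| 4 | 0.347 | 1.0008 | 1.0011 |
| 6 | 0.285 | 1.0004 | 1.0005 |

For curves we have not found the exact $L_1$ constant. When $p=2$, theorems 3 and 4 show that the minimax IMAE asymptotically exceeds $(2/\pi)^{1/2}\rho$, but by less than 0.4 per cent. For $d\ge2$ this small excess persists among kernel estimators, while the estimator (3.1) removes it and remains asymptotically minimax for squared error.
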